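# A Near-Linear Algorithm for Finding Optimal Power-of-Two Lot Sizing Policies for Finite Production Rate Assembly Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that finds an optimal power-of-two lot size policy in $O(n\log^3 n)$ operations on real numbers, for an $n$-facility assembly system with positive costs and production rates that are nonincreasing along every route and exceed the demand rate. The algorithm of Roundy and Sun (1994) takes $O(n^3\log n)$. If the route holding costs are instead an arbitrary nonnegative table, with every facility on a route of positive cost, we solve the problem and its continuous relaxation in $O(n^2)$ operations. For the relaxation this is optimal in the worst case.

---

Atkins, Queyranne and Sun [1] (1992) reduced lot sizing in a finite production rate assembly system to a convex relaxation $(RP)$, and found an optimal power-of-two policy in $O(n^5)$ time. Roundy and Sun [2] (1994) lowered this to $O(nD^2\log n)\le O(n^3\log n)$, where $D$ is the number of facilities on a longest route. They build a network with a node for every route and apply an algorithm of Roundy [3] (1990).

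We know of no later paper devoted to this problem, but several later methods apply to it. The parametric cut algorithm of Hochbaum and Queyranne [4] (2003) is exact, and takes about quadratic time in the size of the route network. Chen et al. [5] (2022) solve isotonic regression problems with polynomially bounded data to high accuracy, in time almost linear in the size of the network. For a series system, $(RP)$ amounts to a speed scaling problem with one job per route, for which Li, Yao and Yuan [6] (2014) take time quadratic in the number of jobs. There can be $n(n+1)/2$ routes, so no method that lists them is subquadratic in $n$.

In this article we solve $(RP)$ exactly in $O(n\log^3 n)$ time, without listing the routes. This is within a factor $O(\log^2 n)$ of optimal for algorithms that use arithmetic operations and comparisons. The bound uses the product form that the holding costs have in the production model. For an arbitrary table of costs on the set $R$ of routes we obtain $O(|R|+n\min\{D,\log n\}\log n)$.

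We begin by restating $(RP)$ as the search for a vector that we call a profile. Next we show how a profile changes when one facility is inserted, and we compute this change, first for the production model and then for a table. We then assemble the algorithm, prove the lower bounds, and close with an example.

Several ingredients are known. Profiles are the lexicographically optimal bases of Fujishige [7] (1980), up to scaling. Splitting a problem at a parameter value is standard; see [4]. Lemma 4 is a version of the heap method for isotonic regression on trees (Pardalos and Xue [8] (1999)). Lemma 5 samples sorted rows in the manner of Frederickson and Johnson [9] (1982). Lemma 6 combines the prune-and-search method of Megiddo [10] (1983) with the tree contraction of Miller and Reif [11] (1985). The rounding step is due to Roundy [12] (1986). Our contribution is the reduction to insertions and the two fast ways of carrying them out.

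The facilities form a tree on $N=\{1,\dots,n\}$ with end facility $1$. The successor of $i$ is $s(i)$, and $s(1)=0$ stands for the external demand, whose rate is $\pi_0>0$. The route $\langle i,j\rangle$ is the set of facilities on the directed path from $i$ to $j$, both included. With setup costs $K_i>0$ and $k_i=\pi_0K_i$, the relaxation is

$$
(RP):\qquad C^*=\min_{Q>0}f(Q),\qquad f(Q)=\sum_{i\in N}\frac{k_i}{Q_i}+\sum_{\langle i,j\rangle\in R}H_{ij}\max_{v\in\langle i,j\rangle}Q_v .
$$

We assume throughout that $H_{ij}\ge0$ and that every facility lies on a route with $H_{ij}>0$. A *power-of-two policy* has $Q_i=\beta2^{m_i}$ with integers $m_i$ and a base $\beta>0$. It is *optimal* if it minimizes $f$ over all exponents and bases.

In the *production model* of [1], facility $i$ has an echelon holding cost $h_i>0$ and a production rate $\pi_i\ge\pi_{s(i)}$, and we take $\pi_1>\pi_0$. Each lot is produced without interruption, and each unit is available as soon as it is made. The Lower Bound Theorem of [1] says that in this model every feasible policy has average cost at least $C^*$. We use it only for the 98% guarantee.

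Time is measured in arithmetic operations and comparisons on real numbers. The last steps also use $O(n)$ square roots and evaluations of $\lfloor\log_2(\cdot)\rfloor$. We write $t^+=\max\{t,0\}$ and $k(S)=\sum_{i\in S}k_i$, and likewise for other vectors. Logarithms in time bounds are taken to be at least $1$.

The coefficients $H_{ij}$ are treated as given in [2]. We need their form, so we derive it.

**Lemma 1 (Product Form)**

*In the production model, the least average cost of operating with power-of-two lot sizes $Q$ is $f(Q)$, where*

$$
H_{ij}=h_i(\rho_{s(j)}-\rho_j),\qquad \rho_j=\frac{\pi_0}{2\pi_j}. \tag{1}
$$

**Proof.** Measure each item in units of the end product. Unit $\xi\ge0$ is demanded at time $t_0(\xi)=\xi/\pi_0$. Put $q_{ij}=\max_{v\in\langle i,j\rangle}Q_v$, and let facility $i$ make unit $\xi$ at time

$$
t_i(\xi)=t_0(\xi)-\sum_{j\in\langle i,1\rangle}\Big(\frac1{\pi_{s(j)}}-\frac1{\pi_j}\Big)(\xi\bmod q_{ij}).
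$$

Since $Q_i$ divides $q_{ij}$, the function $t_i$ has slope $1/\pi_i$ within each lot and can only jump upward between lots. At the start of a lot of $i$ we have $\xi\bmod q_{ii}=0$, and $\xi\bmod q_{ij}=\xi\bmod q_{s(i),j}$ for $j\ne i$. Hence $t_i=t_{s(i)}$ there. As $\pi_i\ge\pi_{s(i)}$, it follows that $t_i\le t_{s(i)}$ everywhere, so the schedule is feasible. By induction from the end facility, no lot can start later.

The average echelon inventory of $i$ is $\pi_0$ times the average of $t_0-t_i$, and $\xi\bmod q_{ij}$ has average $q_{ij}/2$. This gives (1). ∎

For $S\subseteq N$ and $\lambda\ge0$ define

$$
W(S)=\sum_{\langle i,j\rangle\subseteq S}H_{ij},\qquad G_\lambda(S)=W(S)-\lambda k(S).
$$

Both functions are additive over the connected components of $S$. They are also supermodular: $W(A\cup B)+W(A\cap B)\ge W(A)+W(B)$, as one checks route by route.

A vector $z\in\mathbb R_{\ge0}^U$ is a *profile* of $U\subseteq N$ if

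* (P1) $W(S)\le\sum_{i\in S}k_iz_i$ for every $S\subseteq U$, and
* (P2) equality holds for every level set $T(\lambda)=\{i\in U:z_i\ge\lambda\}$.

Profiles of the components of $U$ together form a profile of $U$.

**Lemma 2 (Equivalent Formulation)**

*(a) Let $z$ be a profile of $N$. Then $z>0$ and*

$$
f(Q)\ge\sum_{i\in N}k_i\Big(\frac1{Q_i}+z_iQ_i\Big)\qquad\text{for all }Q>0, \tag{2}
$$

*with equality if $Q_i$ is a nonincreasing function of $z_i$. Hence $Q_i^*=z_i^{-1/2}$ is the unique solution of $(RP)$.*

*(b) Let $z\in\mathbb R^U_{\ge0}$. If $T(\lambda)$ maximizes $G_\lambda$ over the subsets of $U$ for every $\lambda\ge0$, then $z$ is a profile of $U$.*

**Proof.** (a) By (P1) and (P2), $k_iz_i\ge W(N)-W(N\setminus\{i\})>0$. With $S_t=\{i:Q_i\le t\}$, the holding cost in $f(Q)$ is

$$
\int_0^\infty\big(W(N)-W(S_t)\big)\,dt\ \ge\ \int_0^\infty\sum_{i\notin S_t}k_iz_i\,dt=\sum_ik_iz_iQ_i .
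$$

If $Q_i$ is a nonincreasing function of $z_i$, every $S_t$ is a level set and equality holds. The right side of (2) has the unique minimizer $Q^*$, which is of this kind.

(b) The function $\max_{S\subseteq U}G_\lambda(S)$ is continuous in $\lambda$ and vanishes for large $\lambda$. Between the values of $z$ its slope is $-k(T(\lambda))$. It therefore equals $\sum_ik_i(z_i-\lambda)^+$, which gives (P2).

Let $\zeta_1>\zeta_2>\cdots$ be the values of $z$, and put $T_0=\emptyset$ and $T_t=T(\zeta_t)$. By (P2), $T_{t-1}$ also maximizes $G_{\zeta_t}$. Given $S\subseteq U$, let $S'_t=S\cap(T_t\setminus T_{t-1})$. Supermodularity and this maximality give

$$
W(S\cap T_t)-W(S\cap T_{t-1})\le W(T_{t-1}\cup S'_t)-W(T_{t-1})\le\zeta_tk(S'_t).
$$

Summing over $t$ yields (P1). ∎

We build profiles by inserting one facility at a time. Let $U\subseteq N$ be connected, let $x\in U$, and let $z^0$ be a profile of $U\setminus\{x\}$. Put $z^0_x=0$. Let $\mathcal B$ consist of the empty set and the connected subsets of $U$ that contain $x$. This family is closed under union and intersection. For $B\in\mathcal B$ and $\lambda\ge0$ define

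$$
c_v(\lambda)=k_v\max\{\lambda,z_v^0\},\qquad F_\lambda(B)=W(B)-\sum_{v\in B}c_v(\lambda).
$$

Since $W$ is supermodular and the $c_v$ are nondecreasing,

$$
F_\lambda(A\cup B)-F_\lambda(A)\ge F_{\lambda'}(B)-F_{\lambda'}(A\cap B)\qquad(A,B\in\mathcal B,\ \lambda\le\lambda'). \tag{3}
$$

So the union of a maximizer of $F_\lambda$ and a maximizer of $F_{\lambda'}$ maximizes $F_\lambda$. It follows that $F_\lambda$ has a largest maximizer $B(\lambda)$, and that $B(\lambda)$ shrinks as $\lambda$ grows.

We have $B(0)=U$, because

$$
F_0(B)\le W(B)-W(B\setminus\{x\})\le W(U)-W(U\setminus\{x\})=F_0(U).
$$

Also $B(\Lambda)=\emptyset$ for $\Lambda=1+W(N)/\min_ik_i$. Define

$$
\mu_v=\max\{\lambda\ge0:v\in B(\lambda)\}.
$$

The maximum is attained, since $\mathcal B$ is finite and $F_\lambda$ is continuous in $\lambda$.

**Lemma 3 (Insertion)**

*The vector $z_v=\max\{z_v^0,\mu_v\}$, $v\in U$, is a profile of $U$.*

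**Proof.** Fix $\lambda\ge0$. Put $\varepsilon_v=k_v(z_v^0-\lambda)^+$ and $T^0=\{v\in U\setminus\{x\}:z_v^0\ge\lambda\}$. Then $G_\lambda(B)=F_\lambda(B)+\varepsilon(B)$ for $B\in\mathcal B$. By (P1), $G_\lambda(S)\le\varepsilon(S)$ whenever $S\subseteq U\setminus\{x\}$. By (P2), $G_\lambda(T^0)=\varepsilon(U)$.

Let $S\subseteq U$, and let $A$ be its component containing $x$, or the empty set if $x\notin S$. With $B=B(\lambda)$,

$$
G_\lambda(S)=G_\lambda(A)+G_\lambda(S\setminus A)\le F_\lambda(A)+\varepsilon(S)\le F_\lambda(B)+\varepsilon(U).
$$

On the other hand,

$$
G_\lambda(B\cup T^0)\ge G_\lambda(B)+G_\lambda(T^0)-G_\lambda(B\cap T^0)\ge F_\lambda(B)+\varepsilon(U).
$$

Thus $B\cup T^0$ maximizes $G_\lambda$. It is the level set of $z$ at $\lambda$, so Lemma 2(b) applies. ∎

It remains to compute $\mu$. Both of our methods use the following subroutine.

**Lemma 4 (Thresholds in a Forest)**

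*Let each node $v$ of a rooted forest with $m$ nodes carry a function $\alpha_v$ on $[t_0,\infty)$, and define*

$$
p_v=\alpha_v+\sum_{i\text{ child of }v}p_i^+ . \tag{4}
$$

*(a) For fixed $t$, $p_v(t)$ is the maximum of $\sum_{j\in S}\alpha_j(t)$ over the connected sets $S$ that contain $v$ and lie in its subtree. The largest maximizer is obtained by starting from $v$ and repeatedly adding every child $i$ of a chosen node with $p_i(t)\ge0$.*

*(b) Suppose each $\alpha_v$ is continuous and nondecreasing, with at most two affine pieces. Then all thresholds $\tau_v=\min\{t\ge t_0:p_v(t)\ge0\}$, where $\min\emptyset=\infty$, can be found in $O(m\log m)$ time.*

**Proof.** Part (a) follows by induction from the leaves.

For (b), represent a function as $\kappa+\sum\sigma(t-\tau)^+$, with $\tau\ge t_0$ and $\sigma$ of either sign. Keep the pairs $(\tau,\sigma)$ in a mergeable heap with key $\tau$. To represent $p_v$, merge the representations of the children's $p_i^+$ and add a constant and at most two pairs for $\alpha_v$. The function $p_v$ is nondecreasing. So if $\kappa\ge0$, then $\tau_v=t_0$ and $p_v^+=p_v$.

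Otherwise start with the affine function $L\equiv\kappa$. While the heap is nonempty and its least pair satisfies $L(\tau)<0$, delete that pair and add $\sigma(t-\tau)$ to $L$. At every stage $p_v=L$ between the last deleted key (initially $t_0$) and the least remaining key (or $\infty$), and $p_v$ is negative at the former.

When the loop stops, there are two possibilities. If the heap is empty and $L$ is constant, then $\tau_v=\infty$ and $p_v^+=0$. Otherwise $L$ has a slope $\sigma_v>0$ and its zero is $\tau_v$. Inserting $(\tau_v,\sigma_v)$ and setting $\kappa=0$ then represents $p_v^+$. There are $O(m)$ heap operations in all. ∎

Let $x_1=x,x_2,\dots,x_r$ be the route from $x$ to the most downstream facility of $U$. We call it the *spine*, and call the other facilities of $U$ *side nodes*. A set belongs to $\mathcal B$ exactly when it meets the spine in $\{x_1,\dots,x_a\}$ for some $0\le a\le r$ and contains the successor of each of its side nodes. We call $a$ its *top*. For such a set,

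$$
W(B)=\sum_{v\in B}w_v(a),\qquad w_v(a)=\sum_{j\in\langle v,x_a\rangle}H_{vj}. \tag{5}
$$

Under (1) the last sum telescopes to $h_v(\rho_{s(x_a)}-\rho_v)$. Computing $\mu$ is then a *spine problem*, which has the following data.

1. There is a spine $x_0,x_1,\dots,x_r$, with trees of side nodes attached to it. A set is feasible with top $a$ if it meets the spine in $\{x_0,\dots,x_a\}$ and contains the successor of each of its side nodes. The *size* of the problem is the number of nodes other than $x_0$.

2. There are numbers $y_0\le\dots\le y_r$. Each $v\ne x_0$ has $h_v>0$ and $\gamma_v(\lambda)=h_v\rho_v+c_v(\lambda)$, while $h_{x_0}\ge0$ and $\gamma_{x_0}=0$. A feasible set $B$ with top $a$ has value
$$
y_a\,h(B)-\sum_{v\in B}\gamma_v(\lambda).
$$

3. There is an interval $[l,u]$ with $l<u$. Let $B(\lambda)$ be the largest feasible set of maximum value. For each $v\neq x_0$ we seek the largest $\lambda\in(l,u]$ with $v\in B(\lambda)$. The answer is $l$ if there is none.

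If $A$ and $B$ have tops $a\le b$, the values of $A\cup B$ and $A\cap B$ together exceed those of $A$ and $B$ by $(y_b-y_a)h(A\setminus B)\ge0$. So (3) holds in every spine problem, and the sets $B(\lambda)$ exist and are nested. To compute $\mu$, we add a dummy node $x_0$ with $h_{x_0}=0$, and take $y_0=0$, $y_a=\rho_{s(x_a)}$ for $a\ge1$, and $[l,u]=[0,\Lambda]$.

**Lemma 5 (Solving a Spine Problem)**

*A spine problem of size $m$ can be solved in $O(m\log^2m)$ time.*

**Proof.** For a side node $v$, define $p_v(y,\lambda)$ by (4) on the forest of side nodes, with $\alpha_v=h_vy-\gamma_v(\lambda)$ and with predecessors as children. This function is strictly increasing in $y$, and it is convex and nonincreasing in $\lambda$.

*Evaluation at one $\lambda$.* Apply Lemma 4(b) with $t=y$ and $t_0=y_0-1$. It gives numbers $\tau_v(\lambda)$ such that $p_v(y_a,\lambda)$ has the sign of $y_a-\tau_v(\lambda)$. Using binary search, compute the *entry indices*

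$$
e(x_a)=a,\qquad e(v)=\max\big\{e(s(v)),\ \min\{a:y_a\ge\tau_v(\lambda)\}\big\}\quad\text{for side nodes }v.
$$

By Lemma 4(a), the largest best set with top $a$ is $\{v:e(v)\le a\}$. Its value is

$$
\Phi_a(\lambda)=y_a\sum_{e(v)\le a}h_v-\sum_{e(v)\le a}\gamma_v(\lambda). \tag{6}
$$

Prefix sums give all these values. If $a(\lambda)$ is the largest maximizing index, then $B(\lambda)=\{v:e(v)\le a(\lambda)\}$. The time is $O(m\log m)$.

*Splitting.* Given $\lambda^*\in(l,u)$, compute $B^*=B(\lambda^*)$ and its top $a^*$, and form two spine problems.

* The *upper* problem has interval $[\lambda^*,u]$ and keeps only the nodes of $B^*$.
* The *lower* problem has interval $[l,\lambda^*]$. It contracts $B^*$ to a new node $x_0$ with weight $h(B^*)$, and keeps $y_{a^*},\dots,y_r$.

Contraction changes the values of all sets containing $B^*$ by the same amount. By nestedness, the upper problem gives the answers for the nodes in $B^*$, and the lower problem gives the others. The two sizes add up to $m$.

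Splitting does not change $p_v(y_a,\lambda)$ for any side node $v$, top $a$ and parameter $\lambda$ that survive in the same problem. In the lower problem, no node upstream of a surviving side node has been contracted. In the upper problem, a deleted child $i$ of a surviving side node has $p_i(y_{a^*},\lambda^*)<0$. Hence $p_i(y_a,\lambda)^+=0$ for all $a\le a^*$ and $\lambda\ge\lambda^*$.

We now treat a problem according to the first of three cases that applies.

*Case 1: some $z_v^0$ lies in $(l,u)$.* Split at a median of these numbers. Each new problem has at most half as many of them inside its interval.

In the other two cases every $\gamma_v$ is affine on $[l,u]$. For a side node $v$ and $0\le a\le r$, call the pair $(v,a)$

* *positive* if $p_v(y_a,u)\ge0$,
* *open* if $p_v(y_a,l)>0>p_v(y_a,u)$,
* *negative* otherwise.

On $[l,u]$ we have $p_v^+=p_v$ for a positive pair and $p_v^+=0$ for a negative pair. For an open pair, convexity shows that $p_v(y_a,\cdot)$ has exactly one zero $\theta(v,a)$ in $(l,u)$.

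The pair is positive when $y_a\ge\tau_v(u)$, and open when $\tau_v(l)<y_a<\tau_v(u)$. So the open indices of each $v$ form an interval of integers. Two evaluations find all these intervals, and with them the number $P$ of open pairs.

*Case 2: $P>0$.* Put $d=\lceil P/(4m)\rceil$. Take as a sample the open pairs whose index $a$ is divisible by $d$, and let $M$ be their number. An interval of integers containing $j$ multiples of $d$ has between $dj-(d-1)$ and $dj+(d-1)$ elements. Therefore

$$
|P-dM|\le m(d-1)\le P/4,\qquad\text{and so}\qquad 1\le M\le5m .
$$

Split at a median $\lambda^*$ of the sampled values $\theta(v,a)$. A pair that is open in the lower problem was open before and has $\theta<\lambda^*$. So at most $M/2$ such pairs belong to the sample. For each $v$ these pairs again form an interval. Their total number is thus at most

$$
dM/2+m(d-1)\le 5P/8+P/4=7P/8 .
$$

The same bound holds in the upper problem.

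We must show that the sampled zeros can be found in $O(m\log m)$ time. Sweep $a$ from $0$ to $r$, keeping the nodes in groups that start as singletons. When $(v,a)$ first becomes positive, unite the groups of $v$ and $s(v)$. Each group is a subtree. A union-find structure stores its root, its total $h$, and the two coefficients of its total $\gamma$. A node that is open at $a$ is the root of its group.

At an index $a$ divisible by $d$, after the unions for $a$, form a forest on the nodes that are open at $a$. Make $i$ a child of $v$ if $s(i)$ lies in the group of $v$. Give $v$ the affine function

$$
\alpha_v(\lambda)=\sum_{j\text{ in the group of }v}\big(h_jy_a-\gamma_j(\lambda)\big).
$$

In the definition of $p_v(y_a,\lambda)$, expand the positive terms and drop the negative ones. The result is recurrence (4) on this smaller forest, valid on $[l,u]$. So Lemma 4(b), with $t=-\lambda$ and $t_0=-u$, gives every $\theta(v,a)$ at this index. These forests have $M$ nodes in total, and the sweep uses $O(m)$ union and find operations. The time is $O(m\log m)$, as required.

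*Case 3: $P=0$.* On $(l,u]$ a positive pair has $p_v\ge0$, and by convexity a negative pair has $p_v<0$. So the entry indices are constant on $(l,u]$, and (6) gives $r+1$ affine functions there. Compute their upper envelope in $O(m\log m)$ time. It determines the nonincreasing step function $a(\lambda)$. The answer for $v$ is the largest $\lambda\in(l,u]$ with $a(\lambda)\ge e(v)$, or $l$ if there is none, and a binary search finds it.

*Total time.* Along any branch of the recursion, Case 1 occurs $O(\log m)$ times and never recurs once it fails. Case 2 then occurs $O(\log m)$ times, since $P\le m(m+1)$ and $P$ falls by a factor $7/8$ each time. Problems of size $0$ are discarded. The sizes at any one depth add up to at most $m$, so each depth costs $O(m\log m)$. ∎

We turn to an arbitrary table of coefficients. Prefix sums along the routes, computed once in $O(|R|)$ time, give any $w_v(a)$ in constant time. Put $m=|U|$. Let $U_a$ be the set of facilities of $U$ that have a route to $x_a$, and let $U_0=\emptyset$.

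Write $\Phi_a(\lambda)$ for the maximum of $F_\lambda$ over the sets with top $a$, so that $\Phi_0=0$. For $a\ge1$, take the tree $U_a$ with $\alpha_v=w_v(a)-c_v(\lambda)$ and contract $x_1,\dots,x_a$ to a root. By (5) and Lemma 4(a), $\Phi_a$ is the value of (4) at this root. The value and its largest maximizer can be found in $O(m)$ time for any given $\lambda$.

For $a<b$, the difference $\Phi_b-\Phi_a$ is nonincreasing. To see this, take $A$ in (3) optimal for $\Phi_a(\lambda)$ and $B$ optimal for $\Phi_b(\lambda')$. Then $A\cup B$ has top $b$ and $A\cap B$ has top $a$, so $\Phi_b(\lambda)-\Phi_a(\lambda)\ge\Phi_b(\lambda')-\Phi_a(\lambda')$. Define

$$
\chi(a,b)=\max\{\lambda\in[0,\Lambda]:\Phi_b(\lambda)\ge\Phi_a(\lambda)\},\qquad\max\emptyset=-\infty .
$$

**Lemma 6 (Crossing Points)**

*For $a<b$, the number $\chi(a,b)$ can be found in $O(m)$ time.*

**Proof.** An *expression* is a rooted tree with an affine function $\alpha_v$ at each node and a sign $\sigma_v=\pm1$ at each nonroot node, where only leaves may have sign $-1$. Its value is given at the root by $p_v=\alpha_v+\sum_{i\text{ child of }v}\sigma_ip_i^+$. Since

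$$
-c_v(\lambda)=-k_vz_v^0-(k_v\lambda-k_vz_v^0)^+,
$$

both $\Phi_a$ and $\Phi_b$ are values of expressions with $O(m)$ nodes.

Put $\Delta=\Phi_b-\Phi_a$. We are done if $\Delta(0)<0$ or $\Delta(\Lambda)\ge0$. Otherwise we maintain an interval $[l,u]$ with $\Delta(l)\ge0>\Delta(u)$, and two expressions that equal $\Phi_a$ and $\Phi_b$ on it. Let $M$ be their total number of nonroot nodes.

Call a nonroot node *eligible* if it is a leaf, or if it has exactly one child and that child is not a leaf. The nodes with several children are no more numerous than the leaves, and neither are the nodes whose only child is a leaf. So at least $M/3$ nodes are eligible. Choose at least $M/6$ of them whose depths have the same parity. No two chosen nodes are adjacent.

If some chosen functions $\alpha_v$ change sign inside $(l,u)$, evaluate $\Delta$ at a median of their zeros and shrink the interval accordingly. Now at least half of the chosen nodes have $\alpha_v\ge0$ throughout the interval or $\alpha_v\le0$ throughout it. Remove each such node $v$ as follows.

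* If $v$ is a leaf, add the affine function $\sigma_v\alpha_v^+$ to its parent's function.
* If $v$ has the child $i$ and $\alpha_v\ge0$, then $p_v^+=\alpha_v+p_i^+$. Add $\alpha_v$ to the parent's function and attach $i$ to the parent.
* If $v$ has the child $i$ and $\alpha_v\le0$, then $p_v^+=(\alpha_v+p_i)^+$. Add $\alpha_v$ to $\alpha_i$ and attach $i$ to the parent.

No removal changes the function or the children of another chosen node. A round takes $O(M)$ time and removes at least $M/12$ nodes, so all rounds together take $O(m)$ time. When $M=0$, the function $\Delta$ is affine on $[l,u]$, and its zero is $\chi(a,b)$. ∎

**Lemma 7 (Insertion with Arbitrary Coefficients)**

*Given the prefix sums, $\mu$ can be computed in $O(mr+m\log m)$ time.*

**Proof.** We first find $a(\lambda)$, the largest index that maximizes $\Phi_a(\lambda)$, on all of $[0,\Lambda]$. Add the indices in increasing order. Keep the current winners on a stack together with their intervals, the leftmost interval on top. Initially index $0$ owns $[0,\Lambda]$.

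To add $b$, pop the top index $a$ as long as $\chi(a,b)$ is at least the right end of its interval. Index $0$ is never popped, since $B(\Lambda)=\emptyset$. If $a$ is the index left on top, then $b$ wins exactly on $[0,\chi(a,b)]$, because the differences $\Phi_b-\Phi_{a'}$ are nonincreasing for all $a'<b$. If this interval is nonempty, push $b$ and trim the interval of $a$. The scan uses Lemma 6 $O(r)$ times.

Compute $B(\lambda)$ at the $O(r)$ endpoints of the final intervals, in $O(mr)$ time. Let $l<u$ be consecutive endpoints, so that $a(\lambda)$ has a constant value $a$ on $(l,u]$. The nodes with $l\le\mu_v<u$ are those of $V=B(l)\setminus B(u)$. The nodes of $V\setminus U_a$ have $\mu_v=l$.

The nodes of $V\cap U_a$ are side nodes, and they form a forest whose roots have their successors in $B(u)$. For $\lambda\in(l,u]$, the set $B(\lambda)\setminus B(u)$ is the largest maximizer of $\sum(w_v(a)-c_v(\lambda))$ among the subsets of this forest that are closed under taking parents. Apply Lemma 4 with $t=-\lambda$ and $t_0=-u$. Then $\mu_v=\max\{l,\min_j(-\tau_j)\}$, where $j$ runs over the path from $v$ to its root. The sets $V$ partition $U$, so this last stage takes $O(m\log m)$ time in total. ∎

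The complete algorithm has three steps.

1. Compute a profile $z$ of $N$ recursively. Given a nonempty connected set $U$, find in $O(|U|)$ time a centroid $x$, that is, a facility whose removal leaves components of size at most $|U|/2$. Compute profiles of these components. Find $\mu$ by Lemma 5 in the production model, or by Lemma 7 for a table, and apply Lemma 3.

2. Set $Q_i^*=z_i^{-1/2}$.

3. For $\beta\in[1,2)$, let $m_i(\beta)$ be the integer with $\beta2^{m_i(\beta)}\in[Q_i^*/\sqrt2,\sqrt2Q_i^*)$. Among the exponent vectors that occur, choose one that minimizes $XY$, where
$$
X=\sum_ik_i2^{-m_i},\qquad Y=\sum_ik_iz_i2^{m_i}.
$$
Return $Q_i=\sqrt{X/Y}\,2^{m_i}$.

**Theorem 1 (Running Time)**

*Suppose that $K_i>0$, that $H_{ij}\ge0$, and that every facility lies on a route with $H_{ij}>0$. The algorithm finds the exact solution of $(RP)$ and an optimal power-of-two policy. The cost of this policy is at most $C^*/(\sqrt2\ln2)$.*

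*(a) In the production model, with input $(K_i,h_i,\pi_i)$ and $\pi_0$, the time is $O(n\log^3n)$. The policy is at least 98% effective among all feasible policies.*

*(b) For an arbitrary table $(H_{ij})$, the time is $O(|R|+n\min\{D,\log n\}\log n)$, which is $O(n^2)$.*

**Proof.** Steps 1 and 2 solve $(RP)$ by Lemmas 2 and 3.

Consider step 3. The $i$th term on the right of (2) is $k_i\sqrt{z_i}\,(Q_i^*/Q_i+Q_i/Q_i^*)$. For a fixed base $\beta$, the exponent $m_i(\beta)$ minimizes it. This exponent is a nonincreasing function of $z_i$, so (2) holds with equality. Hence $m(\beta)$ is optimal for the base $\beta$. For the same reason, these exponents cost exactly $X/\beta'+Y\beta'$ with any base $\beta'>0$, and the least such cost is $2\sqrt{XY}$. Every power-of-two policy can be written with a base in $[1,2)$, so step 3 returns an optimal one.

Each $m_i(\beta)$ changes at most once on $[1,2)$. Sorting the change points and updating $X$ and $Y$ takes $O(n\log n)$ time. If $\log_2\beta$ is uniform on $[0,1)$, the expected cost of the rounded policy is

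$$
C^*\int_{-1/2}^{1/2}\frac{2^t+2^{-t}}2\,dt=\frac{C^*}{\sqrt2\ln2}.
$$

The optimal policy costs no more than this. Since $\sqrt2\ln2>0.98$, the Lower Bound Theorem of [1] gives the effectiveness claim.

The recursion in step 1 has $O(\log n)$ levels, and the sets $U$ on one level are disjoint. In the production model, $W(N)=\sum_ih_i(\rho_0-\rho_i)$ and hence $\Lambda$ are found in $O(n)$ time, and each level costs $O(n\log^2n)$ by Lemma 5. This proves (a).

For (b), consider a call with $|U|=m$ and a spine of $r$ facilities. The facilities of $U$ with no route to $x$ lie in a single component of $U\setminus\{x\}$. So at least $m/2$ facilities of $U$ have a route to $x$, and at least $mr/2$ routes lie in $U$ and contain $x$. None of these routes lies in a component of $U\setminus\{x\}$, so no route is counted in two calls. Summing over all calls gives

$$
\sum mr\le2|R|\le2nD,\qquad\sum m=O(n\min\{D,\log n\}).
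$$

Lemma 7 now gives (b). ∎

**Theorem 2 (Lower Bounds)**

*Consider deterministic algorithms that compute the numbers $z_i=(Q_i^*)^{-2}$ exactly, by arithmetic operations and comparisons.*

*(a) In the production model, $\Omega(n\log n)$ comparisons are needed in the worst case.*

*(b) For an arbitrary table, all $|R|$ coefficients must be read. In particular, a series system requires $\Omega(n^2)$ time.*

**Proof.** (a) Take a chain $x_1,\dots,x_{\lceil n/2\rceil}=1$ and $\nu=\lfloor n/2\rfloor$ leaves with successor $x_1$. Fix $h_i=1$, and fix rates that decrease strictly along routes. For an ordering $v_1,\dots,v_\nu$ of the leaves, consider the positive vectors $z$ with

$$
z_{x_1}>z_{v_1}>z_{x_2}>z_{v_2}>\cdots .
$$

Assign each route to its facility with the smallest $z$. Let $g_i>0$ be the total coefficient assigned to $i$; it depends only on the ordering. For $k_i=g_i/z_i$, the vector $z$ satisfies (P1) and (P2). So on a nonempty open set of setup costs, the required output is the rational map $z_i=g_i/k_i$.

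The value $g_{v_t}=\rho_{s(x_t)}-\rho_{v_t}$ determines the position $t$ of the leaf, so the $\nu!$ orderings give distinct maps. Each sequence of comparison outcomes produces one rational map, and two rational maps that agree on a set of positive measure are identical. Thus at least $\nu!$ sequences occur, and one of them has length at least $\log_3\nu!$.

(b) By (P2), $\sum_ik_iz_i=\sum H_{ij}$. Increasing a coefficient that was not read would therefore change the correct output. ∎

A factor of $\log^2n$ remains between the upper and lower bounds for the production model.

**Example.** Take five facilities with $s(2)=s(5)=1$ and $s(3)=s(4)=2$. Let $\pi_0=1$ and $h_i=16$ for all $i$, with the rates and setup costs in the table below. By (1), routes ending at $1$ have coefficient $4$, routes ending at $2$ or $5$ have coefficient $2$, and $H_{33}=H_{44}=1$.

Facility $x=2$ is a centroid, and the spine is $x_1=2$, $x_2=1$. The components $\{1,5\}$, $\{3\}$ and $\{4\}$ give the profile $z^0$ in the table. For $1\le\lambda\le4$,

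$$
F_\lambda(\{2,3\})=5-2\lambda,\qquad F_\lambda(\{1,2,3,5\})=21-10\lambda,\qquad F_\lambda(N)=28-17\lambda .
$$

As $\lambda$ decreases, $B(\lambda)$ grows from the empty set to $\{2,3\}$ at $\lambda=5/2$, to $\{1,2,3,5\}$ at $\lambda=2$, and to $N$ at $\lambda=1$.

| $i$ | $\pi_i$ | $K_i$ | $z_i^0$ | $\mu_i$ | $z_i$ | $Q_i^*$ |
|---|---|---|---|---|---|---|
| 1 | 2 | 8 | 1 | 2 | 2 | 0.707 |
| 2 | 4 | 1 | 0 | 5/2 | 5/2 | 0.632 |
| 3 | 8 | 1 | 1 | 5/2 | 5/2 | 0.632 |
| 4 | 8 | 7 | 1/7 | 1 | 1 | 1 |
| 5 | 4 | 1/2 | 4 | 2 | 4 | 0.5 |

The insertion raises every value except that of facility $5$, and $C^*=2\sum_ik_i\sqrt{z_i}\approx44.95$. Step 3 compares lot sizes proportional to $(2,2,2,2,1)$, $(2,1,1,2,1)$ and $(1,1,1,2,1)$, for which $XY$ is $522$, $530$ and $518$. The optimal power-of-two policy is $\sqrt{14/37}\,(1,1,1,2,1)$, with cost $2\sqrt{518}\approx45.52$.

**References**

[1] D. Atkins, M. Queyranne and D. Sun (1992). Lot sizing policies for finite production rate assembly systems. *Operations Research* 40, 126–141.

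[2] R. O. Roundy and D. Sun (1994). An improved algorithm for finding optimal lot sizing policies for finite production rate assembly systems. *Operations Research* 42, 562–565.

[3] R. O. Roundy (1990). Computing nested reorder intervals for multi-item distribution systems. *Operations Research* 38, 37–52.

[4] D. S. Hochbaum and M. Queyranne (2003). Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics* 16, 192–207.

[5] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

[6] M. Li, F. F. Yao and H. Yuan (2014). An $O(n^2)$ algorithm for computing optimal continuous voltage schedules. arXiv:1408.5995.

[7] S. Fujishige (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5, 186–196.

[8] P. M. Pardalos and G. Xue (1999). Algorithms for a class of isotonic regression problems. *Algorithmica* 23, 211–222.

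[9] G. N. Frederickson and D. B. Johnson (1982). The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences* 24, 197–208.

[10] N. Megiddo (1983). Linear-time algorithms for linear programming in $R^3$ and related problems. *SIAM Journal on Computing* 12, 759–776.

[11] G. L. Miller and J. H. Reif (1985). Parallel tree contraction and its application. *Proceedings of the 26th IEEE Symposium on Foundations of Computer Science*, 478–489.

[12] R. O. Roundy (1986). A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. *Mathematics of Operations Research* 11, 699–727.
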